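\documentclass{scrartcl}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{example}{Example}
\newtheorem{algorithm}[example]{Algorithm}
\newtheorem{proposition}[example]{Proposition}
\newtheorem{definition}[example]{Definition}
\newtheorem{remark}[example]{Remark}
\newtheorem{lemma}[example]{Lemma}
\newtheorem{corollary}[example]{Corollary}
\newtheorem{theorem}[example]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Plan}{\textsc{Plan}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\title{Parallel Parking with a Prescribed Number of Trim Primitives is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Model Predictive Control (MPC) with motion primitives, the predicted trajectory consists of at most $S$ trims from a library of size~$M$. For the mobile robot, every trim is an explicit circular or straight motion, so one may hope that a search through all $M^S$ sequences can be avoided. We investigate this question in the obstacle-free plane, with the library as part of the input, and obtain two answers. Firstly, it is NP-hard to decide whether one fixed parallel parking task is feasible. Under the exponential time hypothesis, the exponent of the running time has to grow linearly in~$S$. Moreover, without any complexity assumption, there are libraries for which about $(2M/S)^{S/2}$ different sequences are needed for time-optimal parking. Secondly, if no trim turns clockwise, which is the case in our hard instances, thirty spare trims remove the difficulty: a plan with $S+30$ trims that matches the best plan with $S$ trims up to a tolerance~$\varepsilon$ can be computed in time polynomial in the size of the data and in $\log(1/\varepsilon)$.
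\end{abstract}

\section{Introduction}

Model Predictive Control (MPC) generates a feedback law by solving an Optimal Control Problem (OCP) at every sampling instant, see, e.g.\ \cite{GP}. Its applicability therefore depends on how hard this OCP is. For systems with symmetries, one way to simplify it is to compose the prediction of trim primitives, i.e.\ motions along one-parameter subgroups, taken from a finite library~\cite{FDF}.

Fla{\ss}kamp, Ober-Bl\"obaum, and Worthmann~\cite{FOW} analyzed such an MPC scheme for the mobile robot. In their OCP, at most $S$ trims are concatenated, the switching times are free, and the origin has to be reached exactly. Convergence of the closed loop is shown for initially feasible states. The parallel parking problem in \cite[Section~5.2]{FOW} is solved by trying every sequence of trims, and the growth of this effort with the library is identified as the price of good performance. We ask whether this search is necessary. The answer is not obvious, since the state has dimension three, there are no obstacles, and the flow is known in closed form.

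Without a bound on the number of switches, the literature points towards short lists of candidates. Six sequences suffice for the car of Dubins~\cite{Dubins} and $48$ for that of Reeds and Shepp~\cite{RS}, see also~\cite{BM} for the differential drive. For an arbitrary finite set of body-fixed rotations and translations, Furtuna and Balkcom~\cite{FB} enumerate the possible structures of time-optimal trajectories in polynomial time. Closest to our setting is the work of Lyu and Balkcom~\cite{LB}, who charge a fixed cost per switch and approximate optimal trajectories by combining Lipschitzian optimization with an A* search.

The hardness results known to us rely on other features. Curvature-constrained planning is NP-hard among polygonal obstacles~\cite{RW,KKP}, where the instance is encoded in the environment. The selection of a smallest spanning library for a lattice planner is NP-hard~\cite{BS}. For constant-rate multi-mode systems, Mousa, Schewe, and Wojtczak~\cite{MSW} prove NP-completeness in dimension one, using state constraints and switching costs that depend on the mode. We are not aware of a hardness result for the mobile robot in free space.

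Our contribution consists of a negative and a positive part. Firstly, we fix the initial state, the target, and the horizon used in~\cite{FOW}, and show that feasibility of the OCP is NP-hard when the library and $S$ form the input (Theorem~\ref{thm:hard}). Under the Exponential Time Hypothesis (ETH), exhaustive search is optimal up to the constant in the exponent. The same construction shows that the model of~\cite{LB} is NP-hard (Corollary~\ref{cor:costs}) and that, unconditionally, no short list of candidate sequences exists (Theorem~\ref{thm:words}). The key idea is to design exponentially many sequences that tie exactly in the Lagrangian of the minimal time problem, so that the terminal constraint has to decide between them. As with the subset sum problem, from which we reduce, the NP-hardness concerns high accuracy (Remark~\ref{rem:weak}). Secondly, for libraries without clockwise trims, we show that thirty additional trims make high accuracy attainable in polynomial time, for every $S$ and every nonnegative invariant stage cost (Theorem~\ref{thm:spare}). Here, the main tool is a theorem of Stromquist and Woodall~\cite{SW} on the simultaneous division of measures.

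The paper is structured as follows. Section~\ref{sec:setting} introduces the OCP and its computational version. In Section~\ref{sec:encoding}, sums of integers are encoded in a library of trims, from which the lower bounds are deduced in Section~\ref{sec:hard}. The polynomial-time algorithm is presented in Section~\ref{sec:spare}, before we conclude in Section~\ref{sec:conclusions}. The passage to rational data is carried out in the appendix.

\section{Trim Sequences and Optimal Control}\label{sec:setting}

\begin{example}[Mobile Robot]
The state $\mathbf{x}\in\R^2\times S^1$ consists of the position $(x_1,x_2)$ and the heading~$x_3$, and evolves according to
\begin{equation*}
 \dot x_1=u_1\cos x_3,\qquad \dot x_2=u_1\sin x_3,\qquad \dot x_3=u_2 .
\end{equation*}
Each constant control generates a trim primitive~\cite{FOW}, and we identify the two. A state is \emph{within $\varepsilon$ of the origin} if the norm of its position and its angular distance from zero are both at most~$\varepsilon$. No state constraints are imposed.
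\end{example}

\begin{definition}[Plan]
A \emph{library} is a finite set $\U\subset\Q^2$ with $M$ elements. A \emph{plan}~$P$ is a finite sequence of \emph{pieces}, the $j$-th of which applies a trim $\mathbf{u}^{j}\in\U$ for a time $t_j\ge0$. The sequence of trims is the \emph{word} of~$P$. We write $p(P)$ for the number of pieces, $T(P)=\sum_jt_j$ for the duration, and $J(P)=\sum_jt_j\ell(\mathbf{u}^j)$ for the cost. An \emph{$S$-plan} is a plan with $p(P)\le S$.
\end{definition}

The stage costs in~\cite{FOW} are
\begin{equation}\label{eq:cost}
 \ell(\mathbf{u})=c_1\mathbf{u}^\top R\,\mathbf{u}+c_2\|\mathbf{u}\|+c_3
\end{equation}
with $c_1,c_2,c_3\geq0$, a positive definite matrix~$R$, and a norm $\|\cdot\|$. For a fixed horizon~$T$, the problem to be solved in each MPC step reads
\begin{equation}\label{OCP}
\boxed{\begin{aligned}
 \text{Minimize}\quad & J(P)\quad\text{w.r.t.\ all $S$-plans $P$}\\
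 \text{subject to}\quad & T(P)=T\ \text{ and }\ P\text{ steers }\mathbf{x}^0\text{ to the origin.}
\end{aligned}}\tag{OCP}
\end{equation}
Since switching times are irrational in general, algorithms need a tolerance. We also allow them $\sigma$ spare trims.

\begin{definition}[The Task $\Plan(\sigma)$]
Let a library $\U$, rational cost rates $\ell(\mathbf{u})\ge0$ for $\mathbf{u}\in\U$, a budget~$S$, a state $\mathbf{x}^0\in\Q^3$ with $|x_3^0|\le\pi$, and rationals $T>0$, $\bar J\ge0$, $\varepsilon\in(0,1)$ be given. The task is to do one of the following:
\begin{itemize}
\item return an $(S+\sigma)$-plan with $T(P)\le T+\varepsilon$ and $J(P)\le\bar J+\varepsilon$ that steers $\mathbf{x}^0$ to within $\varepsilon$ of the origin, or
\item report correctly that no $S$-plan with $T(P)\le T$ and $J(P)\le\bar J$ steers $\mathbf{x}^0$ to the origin.
\end{itemize}
\end{definition}

Rationals are encoded in binary and $S$ in unary, and $N$ denotes the length of the input. Hence, a polynomial running time is polynomial in $\log(1/\varepsilon)$. Minimal costs are obtained by bisection on~$\bar J$.

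We use the following result of Renegar~\cite{Renegar}: solvability of $m\geq2$ polynomial inequalities of degree at most $D$ in $n$ real variables, with rational coefficients of bit length at most~$L$, can be decided in time $(mD)^{O(n)}L^{O(1)}$. In a box, bisection then locates a solution to any accuracy with a number of tests that is polynomial in $n$ and the number of digits. This yields the complexity of exhaustive search.

\begin{proposition}[Exhaustive Search]\label{prop:search}
$\Plan(0)$ can be solved in time $N^{O(S)}$.
\end{proposition}
\begin{proof}
Deleting a full circle from a piece preserves the endpoint and increases neither duration nor cost. Thus, we may require each piece to turn by less than~$7$. Fix one of the $M^S$ words and one of the $O(S)$ possible final headings in $2\pi\mathbb{Z}$. The endpoint is a combination of sines and cosines of linear functions of $t_1,\dots,t_S$, with coefficients that are affine in these variables. The arguments are of size $O(S)$, so Taylor polynomials of degree $\poly(N)$ approximate the endpoint up to $\varepsilon/10$. We test whether the resulting inequalities can be met up to $\varepsilon/2$ and, if so, round a solution.
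\end{proof}

\section{Encoding Sums in a Library of Trims}\label{sec:encoding}

Let $A_1,\dots,A_k$ be nonempty sets of integers in $[0,a_{\max}]$, $a_{\max}\geq1$. A \emph{selection} $\mathbf{a}$ consists of elements $a_i,a_i'\in A_i$, $i=1,\dots,k$, and its \emph{sum} is $|\mathbf{a}|=\sum_i(a_i+a_i')$. We construct a library for which parking quickly from a certain lateral offset amounts to finding a selection with a prescribed sum. In this section, real control values are admitted. We set
\begin{equation*}
 S=4k+1,\qquad d=\frac1{4k},\qquad \eta=\frac1{1000k^2},\qquad \beta=\frac72\eta^2,\qquad \kappa=\frac{\eta^3}{9a_{\max}} .
\end{equation*}

\subsection{Trims as Lines}

To a line $s\mapsto rs-q$ with $0\le r\le k$ and $0\le q\le k/2$, we assign the trim
\begin{equation}\label{eq:trim}
 \mathbf{u}=\frac1{k+q}\,(-r,\ 1)^\top .
\end{equation}
Along such trims, the heading $\theta$, lifted to $\R$, increases and may serve as the independent variable. The position has the derivative $-r(\cos\theta,\sin\theta)$ w.r.t.\ $\theta$, and $\mathrm{d}t/\mathrm{d}\theta=k+q$. A plan that turns from $\theta=0$ to $\theta=2\pi$ is thus described by step functions $r(\theta)$ and $q(\theta)$. We call $F(\theta)=r(\theta)\sin\theta-q(\theta)$ its \emph{profile}. The plan displaces the robot by $-(X,Y)$, where
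\begin{equation}\label{eq:time}
 X=\int_0^{2\pi}\! r\cos\theta\dd\theta,\qquad Y=\int_0^{2\pi}\! r\sin\theta\dd\theta,\qquad\text{and}\qquad T(P)=2\pi k+Y-\int_0^{2\pi}\! F\dd\theta .
\end{equation}
Hence, for a given lateral displacement, a fast plan has to stay close to the upper envelope of the lines at $s=\sin\theta$. This is the Hamiltonian maximization that also underlies~\cite{FB}.

\subsection{Construction of the Library}

Let $s_i=1/4+id$ for $i=0,\dots,k+1$. The \emph{base lines} and their envelope are
\[
 B_i(s)=\sum_{l=1}^i(s-s_l),\quad i=0,\dots,k,\qquad B(s)=\max_iB_i(s)=\sum_{l=1}^k(s-s_l)_+ .
\]
The function $B$ has corners at $s_1,\dots,s_k\in(1/4,1/2]$. A \emph{cutter} at the $i$-th corner is a line
\[
 C=(1-\mu)B_{i-1}+\mu B_i+h\qquad\text{with }\mu\in[1/3,2/3],\ h\in[\eta,2\eta].
\]
All these lines satisfy the bounds required in~\eqref{eq:trim}. A cutter exceeds $B$ by the \emph{tent}
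\[
 \Lambda(s)=(C(s)-B(s))_+=\big(h-\max\{\mu(s_i-s),(1-\mu)(s-s_i)\}\big)_+ .
\]
Its support has length at least $4\eta$ and lies in $I_i=[s_i-6\eta,s_i+6\eta]\subset[0.25,0.51]$. Its area is $h^2/(2\mu(1-\mu))\in[2h^2,9h^2/4]$, and
\begin{equation}\label{eq:tent}
 \big(\eta-\tfrac23|s-s_i|\big)_+\le\Lambda(s)\le2\eta .
\end{equation}
Let $w(s)=(1-s^2)^{-1/2}$ be the derivative of the arcsine. On $I_i$, we have $1\le w\le1.2$ and $(w^2)'\ge1/2$. The next lemma provides cutters that improve the profile by the same amount but have prescribed effects on~$Y$.

\begin{lemma}[Labeled Cutters]\label{lem:cutters}
For each $i$, there are a number $m_i\in[0,6\eta^2]$ and cutters $C_{i,a}$, $a\in A_i$, at the $i$-th corner whose tents satisfy
\begin{equation}\label{eq:moments}
 \int\Lambda_{i,a}\,w\dd s=4\eta^2\qquad\text{and}\qquad\int\Lambda_{i,a}\,w^3\dd s=m_i+\kappa a .
\end{equation}
Each $m_i$ and each cutter can be computed with accuracy $\rho$ in time polynomial in $k$, $\log a_{\max}$, and $\log(1/\rho)$.
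\end{lemma}
\begin{proof}
The integral $\int\Lambda w$ is at most $2.7\eta^2$ for $h=\eta$ and at least $8\eta^2$ for $h=2\eta$, and its derivative w.r.t.\ $h$ is at least $4\eta$. Hence, the first condition defines a function $h(\mu)$, and $|h'|\le6\eta$ by implicit differentiation. Let $\Lambda_\mu$ be the corresponding tent and $m(\mu)=\int\Lambda_\mu w^3\le6\eta^2$.

For $\mu<\nu$, the two cutters differ by $(\nu-\mu)(s-s^*)$ for some $s^*$. Thus, $(\Lambda_\nu-\Lambda_\mu)(s-s^*)\ge0$ everywhere. By~\eqref{eq:tent}, both tents are positive for $|s-s_i|\le\eta$, so that $\Lambda_\nu-\Lambda_\mu=(\nu-\mu)(s-s^*)$ there. Since $\int(\Lambda_\nu-\Lambda_\mu)w=0$, we get $s^*\in I_i$ and
\begin{align*}
 m(\nu)-m(\mu)&=\int(\Lambda_\nu-\Lambda_\mu)\,w\,\big(w^2-w(s^*)^2\big)\dd s\\
 &\ge\frac{\nu-\mu}2\int_{s_i-\eta}^{s_i+\eta}(s-s^*)^2\dd s\ \ge\ \frac{\eta^3}{3}(\nu-\mu).
\end{align*}
With $m_i=m(1/3)$, the range of $m$ contains $[m_i,m_i+\eta^3/9]$, and hence each $m_i+\kappa a$. Both integrals are elementary Lipschitz functions of $(\mu,h)$. In view of the two lower bounds on the slopes, nested bisection solves~\eqref{eq:moments} in the stated time.
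\end{proof}

The library consists of the trims assigned to the base lines and to the cutters $C_{i,a}$. We call $a$ the \emph{label} of $C_{i,a}$. Each $I_i$ has two preimages under the sine, $W_i\subset(0,\pi/2)$ and $W_i'=\pi-W_i$. These $2k$ disjoint intervals are called \emph{windows}. Outside the windows, no line of the library exceeds $\hat B(\theta):=B(\sin\theta)$.

For a selection $\mathbf{a}$, let $F^{\mathbf{a}}$ be obtained from $\hat B$ by adding $\Lambda_{i,a_i}(\sin\theta)$ on $W_i$ and $\Lambda_{i,a_i'}(\sin\theta)$ on $W_i'$. This is the profile of a plan $P^{\mathbf{a}}$ with the word
\[
 B_0,\ C_{1,a_1},\ B_1,\ \dots,\ C_{k,a_k},\ B_k,\ C_{k,a_k'},\ \dots,\ B_1,\ C_{1,a_1'},\ B_0
\]
of length $S$. For an integer $b\in[0,2ka_{\max}]$, we define
\[
 \bar y_b=2\sum_{i=1}^k\Big(\sqrt{1-s_i^2}-m_i\Big)-\kappa b,\qquad
 \bar T_b=2\pi k+\bar y_b-\int_0^{2\pi}\hat B\dd\theta-8k\eta^2 .
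\]
The plan with profile $\hat B$ has $Y=2\sum_i(1-s_i^2)^{1/2}$ and a duration in $[2\pi k,5\pi k/2]$. This implies $1.7k\le\bar y_b\le1.94k$ and $6.2k\le\bar T_b\le7.9k$. Moreover, \eqref{eq:time} becomes
\begin{equation}\label{eq:lagr}
 T(P)-\bar T_b=(Y-\bar y_b)+8k\eta^2-\int_0^{2\pi}(F-\hat B)\dd\theta .
\end{equation}

\begin{lemma}\label{lem:standard}
The plan $P^{\mathbf{a}}$ satisfies
\[
 X=0,\qquad Y=\bar y_b+\kappa(b-|\mathbf{a}|),\qquad\int_0^{2\pi}(F^{\mathbf{a}}-\hat B)\dd\theta=8k\eta^2 .
\]
In particular, if $|\mathbf{a}|=b$, it steers $(0,\bar y_b,0)^\top$ to the origin in time $\bar T_b$.
\end{lemma}
\begin{proof}
The profile $F^{\mathbf{a}}$ is continuous with derivative $r\cos\theta$, so $X=F^{\mathbf{a}}(2\pi)-F^{\mathbf{a}}(0)=0$. By the substitution $s=\sin\theta$, each window contributes $\int\Lambda w=4\eta^2$ to the last integral. Since $(sw)'=w^3$, it changes $Y$ by $\int\Lambda'sw\dd s=-\int\Lambda w^3\dd s$. Now apply \eqref{eq:moments} and~\eqref{eq:lagr}.
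\end{proof}

\subsection{Rigidity of Fast Plans}

The converse has to hold for all words and all switching times. We prove it with a price $\beta$ per piece, which covers the budget $p(P)\le S$ as a special case.

\begin{proposition}[Rigidity]\label{prop:rigid}
Let $0<\gamma\le10^{-7}\kappa^3k^{-7}$. Suppose that a plan $P$ steers $(0,\bar y_b,0)^\top$ to within $\gamma$ of the origin and satisfies
\[
 T(P)+\beta p(P)\le\bar T_b+\beta S+\gamma .
\]
Then $p(P)=S$, exactly two pieces of $P$ are cutters at the $i$-th corner for each~$i$, and their labels form a selection with sum~$b$.
\end{proposition}
\begin{proof}
Firstly, we determine the total turning angle. It is at most $T(P)/k<8$, and hence within $\gamma$ of $0$ or of $2\pi$. In the former case, the robot would move by at most $k\gamma$, which is too little. We therefore prolong or truncate the plan such that it turns by exactly $2\pi$, keeping removed pieces with length zero. This changes the endpoint by at most $k\gamma$ and the duration by at most $3k\gamma/2$. With $p=p(P)$ and $\gamma'=5k\gamma<\eta^2/2$, Equation~\eqref{eq:lagr} yields
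\begin{equation}\label{eq:gain}
 |Y-\bar y_b|\le\gamma'\qquad\text{and}\qquad\int_0^{2\pi}(F-\hat B)\dd\theta\ge8k\eta^2+\beta(p-S)-\gamma' .
\end{equation}

Secondly, we show that the base lines cannot be skipped. On the middle third of $[s_i,s_{i+1}]$, $i=0,\dots,k$, we have $B=B_i$. There, every other base line is at most $B-d/3$, and every cutter is at most $B-d/9+2\eta\le B-d/10$. Consider the preimages of these thirds in $(0,\pi/2)$ for $i=0,\dots,k$, followed by those in $(\pi/2,\pi)$ for $i=k-1,\dots,0$. These $2k+1$ \emph{zones} have length at least $d/3$ and alternate with the windows. By~\eqref{eq:tent}, a window contributes at most $30\eta^2$ to $\int(F-\hat B)$. If $P$ did not use the base line of some zone on a part of that zone of positive length, we would get
\[
 \int_0^{2\pi}(F-\hat B)\dd\theta\le60k\eta^2-\frac{d^2}{30}<-11k\eta^2 .
\]
This contradicts~\eqref{eq:gain}, since $\beta S\le17.5k\eta^2$. Consecutive zones have different base lines, so we have found $2k+1$ distinct base pieces. Moreover, a cutter piece cannot contain a zone and thus meets at most one window.

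Thirdly, we count the cutters. For a window $W$, let $n_W$ be the number of pieces that meet $W$ and are cutters at its corner. Then $p=2k+1+\sum_Wn_W+e$, where $e\ge0$ counts the remaining pieces. On $W$, the function $F-\hat B$ is bounded by the maximum of $n_W$ tents, or by zero if $n_W=0$. All these tents dominate the left hand side of~\eqref{eq:tent}, whose area exceeds~$\eta^2$. Hence, for $n_W\ge1$,
\[
 G_W:=\int_W(F-\hat B)\dd\theta-\beta n_W\le4n_W\eta^2-(n_W-1)\eta^2-\beta n_W=\Big(1-\frac{n_W}2\Big)\eta^2 .
\]
So $G_W\le\eta^2/2$ always holds, and $G_W\le0$ unless $n_W=1$. On the other hand, \eqref{eq:gain} and $F\le\hat B$ outside the windows give
\[
 \sum_WG_W\ge8k\eta^2-2k\beta+\beta e-\gamma'=k\eta^2+\beta e-\gamma' .
\]
As there are $2k$ windows and $\gamma'<\eta^2/2$, this forces $n_W=1$ for all $W$ and $e=0$. Thus, $p=S$ and the labels form a selection~$\mathbf{a}$. Furthermore, $F\le F^{\mathbf{a}}$ holds, and $\int(F^{\mathbf{a}}-F)\le\gamma'$ by \eqref{eq:gain} and Lemma~\ref{lem:standard}.

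Finally, we compare the slopes $r$ and $r^{\mathbf{a}}$ of the two plans. Their switching headings divide $[0,2\pi]$ into at most $2S$ intervals. On each interval with $r\ne r^{\mathbf{a}}$, we have $F^{\mathbf{a}}-F=|r^{\mathbf{a}}-r|\,|\sin\theta-c|$ for a constant~$c$. For $\zeta\in(0,1]$, the set $\{\theta\in[0,2\pi]:|\sin\theta-c|\le\zeta\}$ has measure at most $4\arcsin\sqrt\zeta\le2\pi\sqrt\zeta$. We use $|r^{\mathbf{a}}-r|\le k$ on this set and $|r^{\mathbf{a}}-r|\le(F^{\mathbf{a}}-F)/\zeta$ on its complement. With $\zeta=(\gamma')^{2/3}$, this gives
\[
 \int_0^{2\pi}|r^{\mathbf{a}}-r|\dd\theta\le4\pi kS\sqrt\zeta+\frac{\gamma'}\zeta\le64k^2(\gamma')^{1/3}.
\]
Together with \eqref{eq:gain} and Lemma~\ref{lem:standard}, we obtain $\kappa\,\big|b-|\mathbf{a}|\big|\le65k^2(\gamma')^{1/3}<\kappa$. Since $b$ and $|\mathbf{a}|$ are integers, they coincide.
\end{proof}

Both directions survive rounding, even with the exact terminal condition and the exact horizon of~\eqref{OCP}. The proof is given in Appendix~\ref{app}.

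\begin{proposition}[Rational Encoding]\label{prop:rational}
In time $\sum_i|A_i|\cdot\poly(k,\log a_{\max})$, one can compute a rational $\varepsilon_0>0$ and a library $\U\subset[-1,0]\times[\frac2{3k},\frac1k]$ indexed by the base lines and the labeled cutters. For each integer $b\in[0,2ka_{\max}]$, one can compute rationals $y_b\in[k,2k]$ and $T_b\in[6k,8k]$ in time $\poly(k,\log a_{\max})$ such that the following holds.
\begin{enumerate}
\item[(a)] If $b$ is the sum of a selection, some $S$-plan of duration exactly $T_b$ steers $(0,y_b,0)^\top$ to the origin.
\item[(b)] Every plan that steers $(0,y_b,0)^\top$ to within $\varepsilon_0$ of the origin and satisfies $T(P)+\beta p(P)\le T_b+\beta S+\varepsilon_0$ has the properties asserted in Proposition~\ref{prop:rigid}.
\end{enumerate}
\end{proposition}

\section{Complexity of the Parallel Parking Problem}\label{sec:hard}

We now fix the data of \cite[Section~5.2]{FOW}, i.e.\ $\mathbf{x}^0=(0,1,0)^\top$ and $T=8$.

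The subset sum problem asks whether a given integer is the sum of some of $n$ given positive integers. It is NP-hard~\cite{CLRS}. The ETH states that, for some $c>0$, 3-SAT with $n$ variables cannot be decided in time $O(2^{cn})$. By the sparsification lemma~\cite{IPZ} and the reduction in~\cite{CLRS}, it implies that, for some $\delta>0$, subset sum with $n$ numbers of $O(n)$ bits cannot be decided in time $O(2^{\delta n})$. The grouping of these numbers in the next proof is a standard device, cf.\ \cite{PW}.

\begin{theorem}\label{thm:hard}
Given a library $\U\subset[-1,0]\times[1/2,1]$, a budget $S$, and a rational $\varepsilon>0$, it is NP-hard to distinguish between the following cases.
\begin{enumerate}
\item[(Yes)] Some $S$-plan of duration exactly $8$ steers $(0,1,0)^\top$ to the origin.
\item[(No)] No $S$-plan of duration at most $8+\varepsilon$ steers $(0,1,0)^\top$ to within $\varepsilon$ of the origin.
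\end{enumerate}
In particular, feasibility of~\eqref{OCP} and $\Plan(0)$ are NP-hard. If the ETH holds, there is $\alpha>0$ such that, for every sufficiently large fixed $S\equiv1\pmod4$, the two cases cannot be distinguished in time $O(N^{\alpha S})$.
\end{theorem}
\begin{proof}
Let positive integers $v_1,\dots,v_n$, a target $v\le\sum_jv_j$, and $k\ge1$ be given. We divide the numbers into $2k$ groups of size at most $\lceil n/(2k)\rceil$ and denote the set of subset sums of the $l$-th group by~$\Sigma_l$. With $H=1+2\sum_jv_j$, let
\[
 A_i=\Sigma_{2i-1}\cup\big(3^iH+\Sigma_{2i}\big),\qquad b=v+H\sum_{i=1}^k3^i ,
\]
and let $a_{\max}$ be the largest element of these sets. Then $b\le2ka_{\max}$. The sum of a selection has the form $v'+H\sum_ie_i3^i$ with $0\le v'<H$, where $e_i\in\{0,1,2\}$ counts the elements taken from the second part of~$A_i$. It equals $b$ if and only if $v'=v$ and all $e_i$ equal one. Hence, $b$ is the sum of a selection if and only if $v$ is a subset sum.

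We apply Proposition~\ref{prop:rational} and rescale lengths by $1/y_b$ and times by $8/T_b$. This replaces each trim by $(T_b/8)(u_1/y_b,\,u_2)^\top\in[-1,0]\times[1/2,1]$. Set $\varepsilon=\varepsilon_0/(2k)$. If $v$ is a subset sum, part~(a) gives the case (Yes). Otherwise, part~(b) gives the case (No). For $k=n$, the reduction takes polynomial time.

For fixed $k$ and numbers of $O(n)$ bits, both the running time of the reduction and $N$ are at most $2^{n/(2k)}\poly(n)$. Since $S\le5k$, an algorithm with running time $O(N^{\alpha S})$ would decide subset sum in time $(2^{n/(2k)}+2^{5\alpha n/2})\poly(n)$. For $\alpha=\delta/3$ and $k\ge1/\delta$, this contradicts the ETH.
\end{proof}

Thus, under the ETH, Proposition~\ref{prop:search} can only be improved by a constant factor in the exponent. Next, we show that the difficulty remains if the budget is replaced by a price, and also if feasibility is guaranteed by the turn-move-turn sequence of \cite[Section~3.3]{FOW}.

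\begin{corollary}\label{cor:costs}
Let $\mathbf{x}^0=(0,1,0)^\top$.
\begin{enumerate}
\item[(i)] Given a library, a price $\beta>0$, and a threshold, it is NP-hard to decide whether some plan with $T(P)+\beta p(P)$ at most the threshold steers $\mathbf{x}^0$ to the origin.
\item[(ii)] Fix a stage cost~\eqref{eq:cost} with $c_1>0$, and let $T=8$. It is NP-hard to approximate the optimal value of~\eqref{OCP} within a factor $2^{\sqrt N}$. This holds even if $S\ge5$ and the library contains $\mathbf{0}$, $(K,0)^\top$, and $(0,K)^\top$ for some $K\ge1$, in which case \eqref{OCP} is feasible.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), use the same reduction with the threshold $T_b+\beta S$, and rescale.

For (ii), take an instance of Theorem~\ref{thm:hard} of length $N_0$ and add the three trims with $K=2^{N_0^3}$. Turning, moving, and turning takes the time $(2\pi+1)/K<8$, after which the robot rests. In the case (Yes), the optimal value is at most the constant $8\max_{[-1,1]^2}\ell$. In the case (No), let a feasible plan use the two fast trims for a total time~$t$. Deleting all pieces with added trims changes the headings by at most $Kt$. Since the remaining path has length at most~$8$, it changes the endpoint by at most $9Kt$. Hence, $9Kt>\varepsilon\geq2^{-N_0}$, and the cost is at least
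\[
 c_1\lambda_{\min}(R)K^2t\ge c_1\lambda_{\min}(R)\,2^{N_0^3-N_0}/9 .
\]
As $N=O(N_0^3)$, the ratio between the two cases exceeds $2^{\sqrt N}$ for large~$N_0$.
\end{proof}

One might still hope to tabulate a short list of relevant words offline, as in~\cite{Dubins,RS}. Call a set of words of length at most~$S$ \emph{sufficient} if it contains the word of a time-optimal $S$-plan for every initial state $(0,y,0)^\top$ from which some $S$-plan reaches the origin.

\begin{theorem}\label{thm:words}
For all $k\ge1$ and $n\ge2$, there is a library with $M\le2kn+1$ trims such that, for $S=4k+1$, every sufficient set contains at least
\[
 n^{2k}\ \ge\ \Big(\frac{2(M-1)}{S-1}\Big)^{(S-1)/2}
\]
words.
\end{theorem}
\begin{proof}
Let $A_i=\{jn^{2i-2},\,jn^{2i-1}:0\le j<n\}$ and $a_{\max}=\max A_k$. The library of Proposition~\ref{prop:rational} has at most $k+1+k(2n-1)=2kn+1$ elements. By expansion in base~$n$, each $b\in\{0,\dots,n^{2k}-1\}$ is the sum of a selection. By part~(a) and compactness, a time-optimal $S$-plan from $(0,y_b,0)^\top$ exists and has duration at most~$T_b$. By part~(b), the labels in the word of any such plan add up to~$b$. Hence, no word serves two values of~$b$.
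\end{proof}

For $n=2$, a library of at most $S$ trims already requires $2^{(S-1)/2}$ words.

\begin{remark}[Coarse Tolerances]\label{rem:weak}
The tolerance in the NP-hardness proof is exponentially small, and this cannot be avoided unless $\mathrm{P}=\mathrm{NP}$. For $\U\subset[-1,1]^2$ and $T=8$, a grid search in the spirit of~\cite{BL} solves $\Plan(0)$ in time $\poly(N,1/\varepsilon)$. To this end, round all durations down to multiples of~$\tau$. For each number of pieces, each elapsed time, and each grid cell of diameter~$\tau$, retain only a cheapest partial plan. By symmetry, each rounding or replacement moves the remainder of the trajectory rigidly, and hence moves its endpoint by $O(\tau)$. So it suffices to take a small multiple of $\varepsilon/S$ for~$\tau$.
\end{remark}

\section{Planning with Spare Trims}\label{sec:spare}

We call a library \emph{one-sided} if $u_2\ge0$ holds for all its trims. Straight motions in both directions, turning on the spot, and resting are allowed, and all libraries constructed above are one-sided. In this section, we consider such a library and plans whose heading runs through a fixed interval $[\theta_0,\theta_1]$.

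The \emph{outcome} $\mathbf{z}(P)\in\R^4$ of a plan consists of its displacement in the plane, its duration, and its cost. Let
\[
 \mathbf{g}_{\mathbf{u}}(\theta)=(u_1\cos\theta,\ u_1\sin\theta,\ 1,\ \ell(\mathbf{u}))^\top .
\]
A piece with $u_2>0$ contributes the integral of $\mathbf{g}_{\mathbf{u}}/u_2$ over its headings to the outcome. A \emph{straight} piece, i.e.\ one with $u_2=0$, of duration $t$ at the heading~$\theta$ contributes $t\,\mathbf{g}_{\mathbf{u}}(\theta)$. By translational invariance, straight pieces can be deleted, or inserted at any heading in $[\theta_0,\theta_1]$, without affecting the other contributions. A plan without straight pieces is called a \emph{turning plan}.

\subsection{Convex Combinations of Plans}

We use the following theorem of Stromquist and Woodall~\cite{SW}. For $n\ge2$ non-atomic probability measures on a circle and $\alpha\in[0,1]$, there is a union of at most $n-1$ arcs that has measure $\alpha$ w.r.t.\ each of them.

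\begin{proposition}[Splicing]\label{prop:splice}
Let $P$ and $Q$ be turning $S$-plans on $[\theta_0,\theta_1]$, and let $\alpha\in[0,1]$. Then the outcome $\alpha\mathbf{z}(P)+(1-\alpha)\mathbf{z}(Q)$ is attained by a turning $(S+10)$-plan that alternates between $P$ and $Q$ at no more than ten headings. For rational data with $\theta_1-\theta_0\le\poly(N)$, a turning $(S+10)$-plan attaining it up to $\varepsilon$ can be computed in polynomial time.
\end{proposition}
\begin{proof}
At each heading at which $P$ or $Q$ switches, insert a closed interval of length one into $[\theta_0,\theta_1]$. Call the resulting interval~$I$. Let $\nu_1,\dots,\nu_4$ be the signed measures on $I$ that vanish on the inserted intervals and whose densities elsewhere are the components of $\mathbf{g}_{\mathbf{u}}/u_2$ for $P$ minus those for~$Q$. Let $\nu_P$ be Lebesgue measure on the intervals inserted for switches of~$P$, define $\nu_Q$ likewise, and set $\nu_5=\nu_P-\nu_Q$.

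Denote Lebesgue measure on $I$ by~$\lambda$. For small $c>0$, the six measures $\lambda$ and $\lambda+c\nu_j$, $j=1,\dots,5$, are positive. We normalize them and glue the ends of $I$ to a circle. The cited theorem yields a set $E\subseteq I$ with at most ten boundary points in the interior of $I$ such that $\nu_j(E)=\alpha\nu_j(I)$ for all~$j$. The plan that follows $P$ on $E$ and $Q$ elsewhere has the asserted outcome.

At most ten of its switches occur at headings that correspond to boundary points of~$E$. Any other switch is a switch of $P$ whose inserted interval lies in~$E$, or a switch of $Q$ whose inserted interval lies in $I\setminus E$. The number of these is at most
\[
 \nu_P(E)+\nu_Q(I\setminus E)=\nu_Q(I)+\alpha\nu_5(I)=\alpha\nu_P(I)+(1-\alpha)\nu_Q(I)\le S-1 .
\]

To compute such a plan, note that it consists of at most eleven portions of $P$ and~$Q$. We enumerate the $S^{O(1)}$ possibilities for the first and last piece of every portion. Each possibility determines the word, and we discard it if more than $S+10$ pieces remain after merging equal neighbors. The at most ten headings at which the portions meet are subject to linear inequalities, and the outcome is affine in these headings and their sines and cosines. As in Proposition~\ref{prop:search}, we pass to Taylor polynomials. The number of variables is now bounded, so the resulting inequalities are solved in polynomial time.
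\end{proof}

In contrast to the terminal constraint, a linear objective poses no combinatorial difficulty.

\begin{lemma}\label{lem:linear}
For rational data with $\theta_1-\theta_0\le\poly(N)$ and $\boldsymbol\lambda\in\Q^4$, a turning $S$-plan that maximizes $\boldsymbol\lambda^\top\mathbf{z}(P)$ up to $\varepsilon$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
The functions $\phi_{\mathbf{u}}=\boldsymbol\lambda^\top\mathbf{g}_{\mathbf{u}}/u_2$ are rational combinations of $1$, $\cos\theta$, and $\sin\theta$. Two of them are either identical or agree at no more than two points per period. Take a maximizer with the fewest pieces. Its pieces have positive length, and adjacent pieces have different functions~$\phi_{\mathbf{u}}$. Differentiating w.r.t.\ a switching heading shows that these two functions agree there. Hence, all switches lie in an explicit set of polynomially many headings. We approximate these sufficiently well and apply dynamic programming over the pairs of a heading and a number of pieces used.
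\end{proof}

\subsection{A Polynomial-Time Algorithm}

Let $\mathcal{K}_1$ be the set of outcomes of turning $S$-plans on $[\theta_0,\theta_1]$, where $\mathcal{K}_1=\{\mathbf{0}\}$ if $\theta_0=\theta_1$. Moreover, let
\begin{align*}
 \mathcal{K}_2&=\{\mathbf{0}\}\cup\{T\mathbf{g}_{\mathbf{u}}(\theta):\mathbf{u}\in\U,\ u_2=0,\ \theta\in[\theta_0,\theta_1]\},\\
 \mathcal{D}&=\{(-x_1^0,-x_2^0)\}\times[0,T]\times[0,\bar J].
\end{align*}

\begin{algorithm}\label{alg}
Set $\theta_0=x_3^0$. For each $\theta_1\in2\pi\mathbb{Z}\cap[\theta_0,\theta_0+2\pi S]$ with $\mathcal{K}_1\neq\emptyset$, attempt the following steps.
\begin{enumerate}
\item Approximate $\mathbf{0}$ by a convex combination of points of $\mathcal{C}=\mathcal{K}_1+\mathcal{K}_2-\mathcal{D}$.
\item Reduce the combination to a total of at most four turning plans and straight pieces.
\item Splice the turning plans and insert the straight pieces. Return the result if it meets the requirements of $\Plan(30)$ with the tolerance $\varepsilon/2$.
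\end{enumerate}
If all attempts fail, report that no $S$-plan exists.
\end{algorithm}

\begin{theorem}\label{thm:spare}
For one-sided libraries, Algorithm~\ref{alg} can be implemented such that it solves $\Plan(30)$ in time polynomial in~$N$.
\end{theorem}
\begin{proof}
Let $\varepsilon'$ be a sufficiently small constant multiple of~$\varepsilon$. Outcomes are Lipschitz in the headings and durations with a constant $2^{\poly(N)}$. Hence, $\poly(N)$ digits for $\theta_1$, for all headings, and for all outcomes keep the rounding errors negligible in comparison to~$\varepsilon'$. We suppress them in the following.

Suppose that an $S$-plan with $T(P)\le T$ and $J(P)\le\bar J$ reaches the origin. After deleting full circles, its final heading is one of the values~$\theta_1$. Its turning pieces contribute a point of $\mathcal{K}_1$. Its straight pieces have total duration at most $T$ and contribute a point of $\conv\mathcal{K}_2$. Thus, $\mathbf{0}\in\conv\mathcal{C}$, and we have to show that the attempt for this $\theta_1$ succeeds.

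Step~1 is the usual application of the ellipsoid method~\cite{GLS}. Let $L=2^{\poly(N)}\geq1$ bound the $1$-norm on~$\mathcal{C}$. Linear functions can be maximized over $\mathcal{K}_1$ by Lemma~\ref{lem:linear}, and over $\mathcal{K}_2$ and $-\mathcal{D}$ explicitly. So, for each rational $\boldsymbol\lambda\in[-1,1]^4$, we can compute $\mathbf{y}\in\mathcal{C}$ with $\boldsymbol\lambda^\top\mathbf{y}\ge-\varepsilon'$. This $\boldsymbol\lambda$ violates the inequality $\boldsymbol\lambda^\top\mathbf{y}\le-2\varepsilon'$, which we use as a cut. After polynomially many cuts, we have a finite set $\mathcal{Y}\subset\mathcal{C}$ such that
\[
 \{\boldsymbol\lambda\in[-1,1]^4:\boldsymbol\lambda^\top\mathbf{y}\le-2\varepsilon'\text{ for all }\mathbf{y}\in\mathcal{Y}\}
\]
has volume less than $(\varepsilon'/L)^4$. Suppose that the distance from $\mathbf{0}$ to $\conv\mathcal{Y}$ in the $1$-norm exceeded $3\varepsilon'$. By duality, some $\boldsymbol\lambda\in[-1,1]^4$ would satisfy $\boldsymbol\lambda^\top\mathbf{y}<-3\varepsilon'$ on~$\mathcal{Y}$. The displayed set would then contain a cube of side length $\varepsilon'/L$, a contradiction. Hence, linear programming gives turning $S$-plans~$P_i$, vectors $\mathbf{g}_j$ of straight pieces, and weights $\alpha_i,t_j\ge0$ with $\sum_i\alpha_i=1$ such that
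\[
 \mathbf{z}=\sum_i\alpha_i\mathbf{z}(P_i)+\sum_jt_j\mathbf{g}_j
\]
is within $3\varepsilon'$ of~$\mathcal{D}$.

In Step~2, we minimize the fourth component of $\mathbf{z}$ over all nonnegative weights, keeping its first three components and $\sum_i\alpha_i=1$ fixed. This linear program has four equations and a nonnegative objective. A basic optimal solution therefore involves $m\ge1$ turning plans and at most $4-m$ straight pieces.

In Step~3, we apply Proposition~\ref{prop:splice} $m-1$ times with the accuracy~$\varepsilon'$ to realize $\sum_i\alpha_i\mathbf{z}(P_i)$. Inserting a straight piece increases the number of pieces by at most two. In total, we get at most
\[
 S+10(m-1)+2(4-m)\le S+30
\]
pieces. The endpoint, the duration, and the cost violate their requirements by $O(\varepsilon')$, so the attempt succeeds. There are at most $S+1$ attempts, each of which takes polynomial time.
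\end{proof}

\section{Conclusions}\label{sec:conclusions}

Symmetry makes each trim of the mobile robot easy to evaluate, but it does not make trims easy to sequence. If the library is part of the input, verifying initial feasibility of the MPC scheme in~\cite{FOW} is NP-hard for a single parking task without obstacles. Furthermore, there are libraries for which every sufficient list of sequences is exponentially long.

For one-sided libraries, the hardness arises only if both the budget and a high accuracy are insisted upon. For bounded data, a coarse tolerance permits a grid search. An additive constant in the budget permits to realize the solution of the convexified problem. The constant $30$ and the degree of the resulting polynomial are too large for online use, and we have not tried to optimize them. The least number of spare trims that suffices remains open, and so does the extension of Theorem~\ref{thm:spare} to libraries that turn in both directions.

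\appendix
\section*{Appendix}
\section{Rational Data and Exact Terminal Conditions}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:rational}]
Let $\gamma=\omega_0\kappa^3k^{-7}$ and $\rho=\omega_1\gamma$ with absolute rational constants $0<\omega_0\le10^{-7}$ and $0<\omega_1\le1/50$, which are fixed below. The base lines are rational. Using Lemma~\ref{lem:cutters}, we round the coefficients $(r,q)$ of each cutter with an error of at most~$\rho$, staying in $[0,k]\times[0,k/2]$, and define $\U$ by~\eqref{eq:trim}. Moreover, we choose rationals with
\[
 |y_b-\bar y_b|\le\rho,\qquad \bar T_b+\gamma/4\le T_b\le\bar T_b+\gamma/2,\qquad\varepsilon_0=\gamma/4 .
\]
The asserted ranges and running times follow. To each plan over $\U$, we associate the \emph{unrounded} plan with the same word and the same turning angles. If the total angle is at most~$9$, their displacements and their durations differ by at most~$9\rho$.

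Under the assumptions of~(b), we have $T(P)<9k$, so the total angle is at most~$9$. The unrounded plan steers $(0,\bar y_b,0)^\top$ to within $\varepsilon_0+10\rho\le\gamma$ of the origin. It also satisfies $T(P)+\beta p(P)\le\bar T_b+\beta S+\gamma$. Hence, Proposition~\ref{prop:rigid} applies.

For (a), let $|\mathbf{a}|=b$, and let $\vartheta_1<\dots<\vartheta_{4k}$ be the switching headings of~$P^{\mathbf{a}}$. All its pieces turn by at least~$4\eta$. We use its word with the rounded trims, replace $\vartheta_2$ by $\vartheta_2+\xi$, and adjust $\vartheta_1$ and $\vartheta_{4k}$ to restore the endpoint. In the following, $O(\cdot)$ refers to absolute constants.

The derivative of $(X,Y)$ w.r.t.\ the $j$-th switching heading is $\Delta_j(\cos\vartheta_j,\sin\vartheta_j)$, where $\Delta_j$ is the difference of the adjacent slopes and $|\Delta_j|\in[1/4,1]$. Both $\sin\vartheta_1$ and $\sin\vartheta_{4k}$ lie in $[1/4,1/2]$, so $\vartheta_{4k}-\vartheta_1\in[2\pi/3,\pi-1/2]$. The Jacobian w.r.t.\ $(\vartheta_1,\vartheta_{4k})$ thus has a determinant of modulus at least $\sin(1/2)/16$, and all first and second derivatives are bounded by one. Before the adjustment, $(X,Y)$ differs from $(0,y_b)$ by $O(\xi+\rho)$. By the inverse function theorem, there is an absolute constant $c\in(0,1)$ with the following property. If $\rho\le\xi_0:=c\eta$, then, for all $\xi\in[0,\xi_0]$, an adjustment of size $O(\xi+\rho)$ and at most~$\eta$ achieves $(X,Y)=(0,y_b)$ exactly, and it depends continuously on~$\xi$. The order of the switches is preserved. We obtain a continuous family of $S$-plans $P_\xi$ that steer $(0,y_b,0)^\top$ to the origin.

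Let $F_\xi$ be the profile of the unrounded version of~$P_\xi$. By \eqref{eq:lagr} and Lemma~\ref{lem:standard},
\[
 T(P_\xi)=\bar T_b+\int_0^{2\pi}(F^{\mathbf{a}}-F_\xi)\dd\theta+O(\rho).
\]
Each cutter piece stays within $\eta$ of its own window, so $F_\xi\le F^{\mathbf{a}}$. For $\xi=0$, the integral is $O(\rho)$. For $\theta\in(\vartheta_2,\vartheta_2+\xi)$, the cutter $C_{1,a_1}$ is used in place of~$B_1$, which gives
\[
 F^{\mathbf{a}}(\theta)-F_\xi(\theta)=(1-\mu)(\sin\theta-\sin\vartheta_2)\ge(\theta-\vartheta_2)/6 .
\]
Consequently, $T(P_0)\le\bar T_b+O(\rho)$ and $T(P_{\xi_0})\ge\bar T_b+\xi_0^2/12-O(\rho)$. Since $\kappa^3\le\eta^2$, we can fix $\omega_0$ such that $\gamma\le\xi_0^2/12$. Then we fix $\omega_1$ such that both error terms are at most $\gamma/4$. This yields $T(P_0)\le T_b\le T(P_{\xi_0})$, and the intermediate value theorem provides a plan of duration exactly~$T_b$.
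\end{proof}

\begin{thebibliography}{99}

\bibitem{BM}
D.~J. Balkcom and M.~T. Mason.
\newblock Time optimal trajectories for bounded velocity differential drive vehicles.
\newblock {\em Int. J. Robotics Research}, 21(3), 2002.

\bibitem{BL}
J.~Barraquand and J.-C. Latombe.
\newblock Nonholonomic multibody mobile robots: controllability and motion planning in the presence of obstacles.
\newblock {\em Algorithmica}, 10:121--155, 1993.

\bibitem{BS}
A.~Botros and S.~L. Smith.
\newblock Computing a minimal set of $t$-spanning motion primitives for lattice planners.
\newblock arXiv:1903.10483, 2019.

\bibitem{CLRS}
T.~H. Cormen, C.~E. Leiserson, R.~L. Rivest, and C.~Stein.
\newblock {\em Introduction to Algorithms}, Section~34.5.5.
\newblock MIT Press, 3rd edition, 2009.

\bibitem{Dubins}
L.~E. Dubins.
\newblock On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents.
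\newblock {\em American Journal of Mathematics}, 79(3):497--516, 1957.

\bibitem{FOW}
K.~Fla{\ss}kamp, S.~Ober-Bl\"obaum, and K.~Worthmann.
\newblock Symmetry and motion primitives in model predictive control.
\newblock arXiv:1906.09134, 2019.

\bibitem{FDF}
E.~Frazzoli, M.~Dahleh, and E.~Feron.
\newblock Maneuver-based motion planning for nonlinear systems with symmetries.
\newblock {\em IEEE Transactions on Robotics}, 21(6):1077--1091, 2005.

\bibitem{FB}
A.~A. Furtuna and D.~J. Balkcom.
\newblock Generalizing Dubins curves: minimum-time sequences of body-fixed rotations and translations in the plane.
\newblock {\em Int. J. Robotics Research}, 29(6), 2010.

\bibitem{GLS}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\newblock {\em Geometric Algorithms and Combinatorial Optimization}.
\newblock Springer, 1988.

\bibitem{GP}
L.~Gr\"une and J.~Pannek.
\newblock {\em Nonlinear Model Predictive Control: Theory and Algorithms}.
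\newblock Springer, 2017.

\bibitem{IPZ}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
\newblock Which problems have strongly exponential complexity?
\newblock {\em J. Computer and System Sciences}, 63(4):512--530, 2001.

\bibitem{KKP}
D.~Kirkpatrick, I.~Kostitsyna, and V.~Polishchuk.
\newblock Hardness results for two-dimensional curvature-constrained motion planning.
\newblock In {\em Proc. 23rd Canadian Conference on Computational Geometry}, 2011.

\bibitem{LB}
Y.-H. Lyu and D.~Balkcom.
\newblock Optimal trajectories for kinematic planar rigid bodies with switching costs.
\newblock {\em Int. J. Robotics Research}, 35(5), 2016.

\bibitem{MSW}
M.~A.~A. Mousa, S.~Schewe, and D.~Wojtczak.
\newblock Optimal control for multi-mode systems with discrete costs.
\newblock arXiv:1706.09886, 2017.

\bibitem{PW}
M.~P\u{a}tra\c{s}cu and R.~Williams.
\newblock On the possibility of faster SAT algorithms.
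\newblock In {\em Proc. 21st ACM-SIAM Symposium on Discrete Algorithms}, pages 1065--1075, 2010.

\bibitem{RS}
J.~A. Reeds and L.~A. Shepp.
\newblock Optimal paths for a car that goes both forwards and backwards.
\newblock {\em Pacific Journal of Mathematics}, 145(2):367--393, 1990.

\bibitem{RW}
J.~Reif and H.~Wang.
\newblock The complexity of the two dimensional curvature-constrained shortest-path problem.
\newblock In {\em Proc. 3rd Workshop on the Algorithmic Foundations of Robotics}, 1998.

\bibitem{Renegar}
J.~Renegar.
\newblock On the computational complexity and geometry of the first-order theory of the reals, Part~I.
\newblock {\em J. Symbolic Computation}, 13(3):255--299, 1992.

\bibitem{SW}
W.~Stromquist and D.~R. Woodall.
\newblock Sets on which several measures agree.
\newblock {\em J. Mathematical Analysis and Applications}, 108(1):241--248, 1985.

\end{thebibliography}
\end{document}
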